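# A Short Proof of the Generalization Bound for Joint Quantizers

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give an elementary proof of Raginsky's high-probability bound for empirically designed variable-rate quantizers that serve both reconstruction and prediction. The original argument relies on a reduction to finite codebooks, on Dudley's bound for VC classes, and on an estimate for the VC dimension of intersections. Ours quotes only Sauer's lemma and McDiarmid's inequality. Its main step is a cancellation: the probability that two binary vectors agree on random coordinates offsets the exponential moment of their difference. The constants are explicit, and a closing remark improves the dependence on the codebook parameter $N$ from $\sqrt{N\log N}$ to $N^{1/4}\log N$.**

## I. Introduction

A compressed description of an observation may have to serve two purposes: reproducing the observation, and choosing an action whose quality depends on an unseen label. Raginsky [1] showed that such descriptions can be learned by minimizing an empirical Lagrangian. Although the codebooks are unrestricted, the excess Lagrangian decays as $n^{-1/2}$ in the sample size $n$, with no factor of $\log n$.

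The proof in [1], which builds on [2], [3], is the only one we know. It first confines the empirical and the true optimizers to a class of finite codebooks, and then passes to level sets. At that point it imports two results. One is the van der Vaart–Wellner estimate for the VC dimension of intersections [4]. The other is Dudley's bound for VC classes [5], whose proof combines a metric entropy estimate with chaining over nets. Streamlined treatments of such bounds [6], [7] retain both of these stages.

In this paper, we replace the two imported results by one short induction (Lemma 1). It works directly with the number of patterns that a class induces on a finite set. Pattern counts for unions are bounded by simple multiplication, so we never compute the VC dimension of a derived class, nor any packing or covering number. We also dispense with the finite-codebook lemma: Kraft's inequality is applied to one level set of the learned quantizer at a time, and the true optimizer is never examined.

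Several ingredients are borrowed. The elimination of the label, the comparison with a zero-rate quantizer, the Kraft count, and the use of level sets and of McDiarmid's inequality all appear in [1]. Lemma 1 still sums over geometric scales, as chaining does, and distinguishing sets by random points is Dudley's idea [5]. Canceling a sub-Gaussian factor against a quadratic penalty is familiar from offset Rademacher averages [8]. The step we have not seen elsewhere is to let the probability of agreement on the random points supply this penalty.

## II. Preliminaries

Spaces are standard Borel. As in [1], measurability is assumed throughout, including that of suprema and minimizers. Logarithms are natural unless a base is shown, and $Pg$ stands for $\int g\,\mathrm dP$.

### A. Quantizers and predictors

A quantizer $q=\psi\circ\varphi$ on $\mathsf X$ consists of an encoder $\varphi:\mathsf X\to\mathsf S$ and a decoder $\psi:\mathsf S\to\mathsf X$. Here $\mathsf S$ is a set of binary strings, possibly containing the empty string, that obeys Kraft's inequality

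$$\sum_{s\in\mathsf S}2^{-\operatorname{len}(s)}\le 1. \tag{1}$$

A predictor is a map $f$ from $\mathsf X$ to an action space $\mathsf U$. Reproductions are scored by a distortion $d:\mathsf X\times\mathsf X\to[0,d_{\max}]$, and actions by a loss $\ell:\mathsf X\times\mathsf Y\times\mathsf U\to[0,\ell_{\max}]$, where $d_{\max}$ and $\ell_{\max}$ are finite.

### B. Two standard facts

We use the following textbook results [9, Chs. 9 and 13].

*Sauer's lemma.* If a class of sets has VC dimension $V\ge1$, and $m\ge V$, then its indicators have at most $(em/V)^V$ distinct restrictions to any set of at most $m$ points.

*McDiarmid's inequality.* Let $W$ be a function of $n$ independent random variables that changes by at most $c$ when any one of them is altered. Then $W\le \mathbb EW+c\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

## III. Problem formulation

Let $(X,Y)$ be a random element of $\mathsf X\times\mathsf Y$, and let $P$ be the law of $X$. For fixed $\lambda>0$ and $\mu\ge0$, the Lagrangian of a quantizer and a predictor is

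$$\mathcal L(q,f)\triangleq\mathbb E\big[d(X,q(X))+\lambda\operatorname{len}(\varphi(X))+\mu\,\ell(X,Y,f(q(X)))\big].$$

We write $\mathcal L^*$ for its infimum over all pairs $(q,f)$.

### A. Reduction to cost functions

Following [1], put $\widetilde\ell(x,u)\triangleq\mathbb E[\ell(X,Y,u)\mid X=x]$ and

$$d_\mu\big(x,(\widehat x,u)\big)\triangleq d(x,\widehat x)+\mu\widetilde\ell(x,u).$$

Then $0\le d_\mu\le B\triangleq d_{\max}+\mu\ell_{\max}$. With $z_s\triangleq(\psi(s),f(\psi(s)))$, conditioning on $X$ gives

$$\mathcal L(q,f)=\mathbb E\big[d_\mu(X,z_{\varphi(X)})+\lambda\operatorname{len}(\varphi(X))\big].$$

For given $\psi$ and $f$, the best encoder is therefore the modified nearest-neighbor rule, whose cost at $x$ is

$$g(x)=\min_{s\in\mathsf S}\{d_\mu(x,z_s)+\lambda\operatorname{len}(s)\}. \tag{2}$$

The minimum is attained because $\lambda>0$ and there are finitely many strings of each length. If $\mathcal G$ is the class of all functions (2), then $\mathcal L^*=\inf_{g\in\mathcal G}Pg$. Every $g\in\mathcal G$ satisfies

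$$\beta\le g\le\beta+B,\qquad\text{where }\beta=\lambda\min_{s\in\mathsf S}\operatorname{len}(s). \tag{3}$$

## IV. Empirical design

The designer knows $\widetilde\ell$ and observes independent samples $X_1,\dots,X_n$ from $P$, with empirical distribution $P_n$. The learned pair $(\widehat q_n,\widehat f_n)$ is any minimizer of the empirical Lagrangian, equipped, as in [1], with its modified nearest-neighbor encoder. Its cost function $\widehat g\in\mathcal G$ thus satisfies

$$P_n\widehat g=\min_{g\in\mathcal G}P_ng,\qquad \mathcal L(\widehat q_n,\widehat f_n)=P\widehat g. \tag{4}$$

## V. The main result and an example

**Theorem 1.** *Suppose that the class $\mathcal A$ of all sets*

$$\{x\in\mathsf X:\ d(x,\widehat x)+\mu\widetilde\ell(x,u)\le r\},\qquad \widehat x\in\mathsf X,\ u\in\mathsf U,\ r>0,$$

*has finite VC dimension $V$. Let $N=2^{2B/\lambda}$ and $M=\lceil N\rceil$. Then, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

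$$\mathcal L(\widehat q_n,\widehat f_n)-\mathcal L^*\le B\left(68\sqrt{\frac{VM\log M}{n}}+\sqrt{\frac{2\log(1/\delta)}{n}}\right). \tag{5}$$

**Remark 1.** Under the same hypotheses, Theorem 1 of [1] bounds the left-hand side of (5) by

$$T\left(C\sqrt{\frac{VN\log N}{n}}+\sqrt{\frac{2\log(1/\delta)}{n}}\right),\qquad T=3B, \tag{6}$$

with an unspecified absolute constant $C$. The proof there treats $N$ as an integer. With $N$ rounded up, (5) is the same bound with $T/3$ in place of $T$. Rounding is immaterial for real $N\ge2$: then $M\log M\le3N\log N$, so (5) gives (6) verbatim with $C=40$. For $N$ near $1$, rounding is necessary, as the following example shows.

### A. Very large Lagrange multipliers

Take $\mathsf X=[0,1]$ with squared-error distortion, $\mu=0$, $n=1$, and $P$ uniform on $\{0,1\}$. Then $T=3$ and $V=2$. The empirical minimizer uses only the empty string and decodes it to $X_1$, so its Lagrangian is $1/2$. Decoding to the midpoint achieves $1/4$. Hence the excess is always at least $1/4$. For any fixed $C$, however, the unrounded expression (6) tends to zero as $\lambda\to\infty$ and $\delta\to1$.

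## VI. The proof of Theorem 1

Let $\sigma$ be uniform on $\{-1,1\}^n$. For nonempty $F\subseteq\{0,1\}^n$, define $R(F)\triangleq\mathbb E\max_{a\in F}\langle\sigma,a\rangle$.

**Lemma 1.** *Let $D$ be a positive integer. Suppose that, for every integer $k\ge1$, the vectors in $F$ have at most $e^{4kD}$ distinct restrictions to any set of at most $4^kD$ coordinates. Then $R(F)\le17\sqrt{2Dn}$.*

*Proof:* Let $r_k$ be the maximum of $R(G)$ over nonempty $G\subseteq F$ with $|G|\le e^{4kD}$. Then $r_0=0$, and $r_k=R(F)$ for large $k$.

Fix $k\ge0$ and a set $G$ attaining $r_{k+1}$. Draw $m=(4^k-1)D$ coordinates uniformly with replacement, independently of $\sigma$. For $a,b\in G$, write $a\sim b$ if they agree on these coordinates. Let $H$ consist of the lexicographically first vector of each equivalence class. Then $H$ is independent of $\sigma$, and $|H|\le e^{4kD}$ (for $k=0$ there is just one class). Comparing each $a\in G$ with its representative in $H$ gives

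$$r_{k+1}\le r_k+\mathbb EZ,\qquad Z\triangleq\max_{a\sim b}\langle\sigma,a-b\rangle .$$

Set $\theta=2^k\sqrt{2D/n}$. If $a$ and $b$ differ in $h$ coordinates, then

$$\mathbb E\big[\mathbf 1_{\{a\sim b\}}e^{\theta\langle\sigma,a-b\rangle}\big]=\Big(1-\frac hn\Big)^m(\cosh\theta)^h\le e^{-mh/n+\theta^2h/2}=e^{Dh/n}\le e^D. \tag{7}$$

Applying Jensen's inequality and summing (7) over all pairs in $G$, we get

$$e^{\theta\,\mathbb EZ}\le\mathbb Ee^{\theta Z}\le|G|^2e^D\le e^{(8k+9)D}.$$

Hence $r_{k+1}-r_k\le(8k+9)2^{-k}\sqrt{Dn/2}$. The lemma follows because $\sum_{k\ge0}(8k+9)2^{-k}=34$. ∎

We turn to the theorem. The class $\mathcal A$ contains $\mathsf X$, so $V=0$ forces $d_\mu\equiv0$ and $\widehat g\equiv0$. We may therefore assume $V\ge1$, which implies $B>0$ and $M\ge2$. Let $\mathcal A_M$ be the class of unions of $M$ members of $\mathcal A$, repetitions allowed, and put

$$\Delta\triangleq\sup_{A\in\mathcal A_M}\big(P_n(A)-P(A)\big).$$

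We first bound the excess Lagrangian in terms of $\Delta$. Let $\mathsf S$, $z_s$ and $\beta$ be those of $\widehat g$. A quantizer that uses only the empty string costs at most $B$, so $\beta\le P_n\widehat g\le B$ by (3) and (4). If $t\in(\beta,\beta+B)$ is not an integer multiple of $\lambda$, then

$$\{\widehat g\le t\}=\bigcup_{s\in\mathsf S:\ \lambda\operatorname{len}(s)<t}\{x:\ d_\mu(x,z_s)\le t-\lambda\operatorname{len}(s)\}. \tag{8}$$

This union has at least one term. Since $t<2B$, each of its strings contributes at least $1/N$ to (1), so it has at most $M$ terms and belongs to $\mathcal A_M$. From $\widehat g=\beta+B-\int_\beta^{\beta+B}\mathbf 1_{\{\widehat g\le t\}}\,\mathrm dt$ we obtain $P\widehat g-P_n\widehat g\le B\Delta$. By (4), every fixed $g\in\mathcal G$ then satisfies

$$P\widehat g-Pg\le B\Delta+(P_ng-Pg). \tag{9}$$

The right-hand side has mean $B\,\mathbb E\Delta$. By (3), it changes by at most $2B/n$ when one sample is altered. McDiarmid's inequality gives

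$$\Pr\left\{P\widehat g>Pg+B\,\mathbb E\Delta+B\sqrt{\frac{2\log(1/\delta)}n}\right\}\le\delta. \tag{10}$$

These events increase along any sequence with $Pg\downarrow\mathcal L^*$, so (10) also holds with $\mathcal L^*$ in place of $Pg$.

To bound $\mathbb E\Delta$, let $F\triangleq\{(\mathbf 1_A(X_i))_{i\le n}:A\in\mathcal A_M\}$, $L\triangleq\lceil\log M\rceil$ and $D\triangleq VML$. The restriction of a union is determined by the restrictions of its $M$ terms. By Sauer's lemma, for $k\ge1$ the number of restrictions of $F$ to any set of at most $4^kD$ coordinates is at most

$$(e\,4^kML)^{VM}\le e^{(2k+2L)VM}\le e^{4kD},$$

where we used $M\le e^L$ and $eL\le e^L$. Thus Lemma 1 applies to $F$ for every sample.

Finally, we symmetrize in the usual way. Let $(X_i')$ be an independent copy of the sample, and let $\sigma$ be independent of both. Jensen's inequality and the symmetry of each pair $(X_i,X_i')$ give

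$$\mathbb E\Delta\le\frac1n\,\mathbb E\sup_{A\in\mathcal A_M}\sum_{i=1}^n\sigma_i\big(\mathbf 1_A(X_i)-\mathbf 1_A(X_i')\big)\le\frac2n\,\mathbb ER(F)\le34\sqrt{\frac{2D}n}.$$

Since $L\le2\log M$, this is at most $68\sqrt{VM\log M/n}$. Substitution into (10) proves (5). ∎

**Remark 2.** A separate observation, not needed above, shows that (5) also holds with

$$M=\kappa2^\kappa\le(2+\log_2N)\sqrt N,\qquad\kappa\triangleq\lfloor B/\lambda\rfloor+1.$$

The first term of the bound is then $O\big(BN^{1/4}\log(2N)\sqrt{V/n}\big)$.

To see this, delete the strings that encode no sample point. The quantizer remains empirically optimal and $\widehat g$ can only increase, so it suffices to prove (9) for the pruned quantizer. By (3), the remaining lengths lie in $[\beta/\lambda,(\beta+B)/\lambda]$, so they take at most $\kappa$ values.

Suppose that $2^\kappa$ remaining strings have the same length $j$. By (1), we have $j\ge\kappa$, and some string of length $j-\kappa$ lies outside $\mathsf S$. Replace the $2^\kappa$ strings by that one, with an arbitrary reproduction point. The Kraft sum is unchanged. Each affected sample saves $\lambda\kappa>B$ in the rate term and loses at most $B$ in $d_\mu$, contradicting (4).

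Hence $|\mathsf S|<\kappa2^\kappa$. The proof used the integer $M\ge2$ only as a bound on the number of terms in (8), so the claim follows.
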